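\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,fullpage}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Aip}{\mathcal{A}}
\newcommand{\Aipp}{\hat{\mathcal{A}}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Pf}{Pf}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\title{On the average of the KPZ fixed point and its reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An identity of Baik and Liu says that the symmetrized parabolic Airy process has a supremum with distribution function $F_2^2$. We replace the parabolic Airy process by the KPZ fixed point started from any upper semicontinuous function of compact support, and we allow a drift proportional to $|\tau|$. The distribution function of the supremum is then a Fredholm Pfaffian. In the same generality we find the joint law of the supremum and its location. We also recover the Baik--Liu identity without using a symmetrized percolation model, and we extend it, by means of the Airy sheet, to an identity between two processes.
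\end{abstract}

\section{Introduction and results}

\subsection{Airy process}

We begin with the objects that appear in the statements.

\begin{defn}
We write $F_1$ and $F_2$ for the GOE and GUE Tracy--Widom distribution functions, $\Aip(\tau)$ for the stationary Airy$_2$ process, and $\Aipp(\tau):=\Aip(\tau)-\tau^2$.
\end{defn}

The following two identities are the starting point of this paper.

\begin{thm}[\cite{Jo03}]\label{thm:J}
For every $r\in\R$, $\Prob\left[2^{2/3}\sup_{\tau\in\R}\Aipp(\tau)\le r\right]=F_1(r)$.
\end{thm}

\begin{thm}[\cite{BL}]\label{thm:BL}
For every $r\in\R$,
\begin{equation}
\Prob\left[\sup_{\tau\in\R}\frac{\Aipp(\tau)+\Aipp(-\tau)}2\le r\right]=F_2(r)^2 .
\end{equation}
\end{thm}

Theorem~\ref{thm:J} is now a special case of much more general formulas. The parabola can be replaced by other barriers \cite{CQR}, the Airy process can be replaced by the KPZ fixed point \cite{MQR}, and the law of the maximizer is known \cite{MFQR,Sch,BLS}. These formulas do not cover Theorem~\ref{thm:BL}, where the barrier for one half of the process is made from the other half. Baik and Liu deduced their identity from a limit theorem of Baik and Rains \cite{BR} for last passage percolation with weights invariant under a half turn. They asked for a direct proof and for the law of the maximizer.

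We place Theorem~\ref{thm:BL} in a general family of formulas. We state the case of the Airy process first.

\begin{defn}\label{def:BC}
For $\ell\ge0$ and any $\kappa>\ell$, set
\begin{equation}\label{eq:psi}
\psi_\ell(x):=e^{-2\ell^3/3-\ell x}\Ai(x+\ell^2)=\frac1{2\pi i}\int_{\kappa+i\R}e^{\zeta^3/3-\ell\zeta^2-x\zeta}\,d\zeta .
\end{equation}
For $R\ge 0$ and $w\in\R$, set
\begin{equation}
\begin{split}
C_{R,w}(x,y)&:=\int_0^\infty(1+e^{-4w\lambda})\,\psi_R(x+\lambda)\psi_R(y+\lambda)\,d\lambda,\\
B_{R,w}(x,y)&:=\int_0^\infty e^{-2w\lambda}\big(\psi_R(x+\lambda)\psi_R(y-\lambda)-\psi_R(x-\lambda)\psi_R(y+\lambda)\big)\,d\lambda .
\end{split}
\end{equation}
\end{defn}

\begin{thm}\label{thm:airy}
For every $w,r\in\R$,
\begin{equation}\label{eq:airy}
\Prob\left[\sup_{\tau\in\R}\left(\frac{\Aipp(\tau)+\Aipp(-\tau)}2-2w|\tau|\right)\le r\right]=\det(I-C_{0,w}-B_{0,w})_{L^2(r,\infty)} .
\end{equation}
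For $w=0$ the determinant equals $F_2(r)^2$.
\end{thm}

We prove the last assertion by an operator identity, without using Theorem~\ref{thm:BL} or \cite{BR}. Thus the probability is first computed and then recognized, as it was in \cite{CQR} for Theorem~\ref{thm:J}. Our computation of the probability does pass through an approximating model, but that model has no symmetry.

\subsection{KPZ fixed point}

Throughout, Brownian motions have variance $2$ per unit time.

\begin{defn}\label{def:h}
Let $\Sh(s,\tau)$ be the Airy sheet \cite{DOV}. We call $f:\R\to[-\infty,\infty)$ an \emph{initial condition supported in $[-R,R]$} if it is upper semicontinuous, is not identically $-\infty$, and equals $-\infty$ outside $[-R,R]$. For such $f$ and $w\in\R$, set
\begin{equation}
h(\tau):=\max_s\big(f(s)+\Sh(s,\tau)\big),\qquad D(\tau):=\frac{h(\tau)+h(-\tau)}2-2w|\tau| .
\end{equation}
\end{defn}

The process $h$ is the KPZ fixed point of \cite{MQR} at time $1$; see \cite{NQR}. The case $R=0$, $f(0)=0$ is called the narrow wedge, and then $h$ has the law of $\Aipp$.

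\begin{defn}\label{def:nu}
Let $W$ be a Brownian motion on $[-R,R]$ with $W(-R)=0$. The hitting measure $\nu=\nu_f$ on $\R^2$ is given by
\begin{equation}\label{eq:nu}
\int\Phi(u,v)\,d\nu=\E\int_{-\infty}^{\max_s(f(s)-W(s))}\Phi\big(u,u+W(R)\big)\,du .
\end{equation}
For a $2\times2$ matrix kernel with $K(\xi,\xi')=-K(\xi',\xi)^\top$, $\xi,\xi'\in\R^2$, the Fredholm Pfaffian is
\begin{equation}\label{eq:Pf}
\Pf(J-K)_\nu:=1+\sum_{k\ge1}\frac{(-1)^k}{k!}\int\Pf\big[K(\xi_i,\xi_j)\big]_{i,j=1}^k\,d\nu(\xi_1)\cdots d\nu(\xi_k).
\end{equation}
\end{defn}

The measure $\nu$ records the endpoints of the Brownian paths that meet the hypograph of $f$. It is the hitting kernel of \cite{MQR}. Our main result is the following formula, in which the initial condition enters only through $\nu$.

\begin{thm}\label{thm:main}
Let $f$ be an initial condition supported in $[-R,R]$, and let $w,r\in\R$. Then
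\begin{equation}
\Prob\left[\sup_{\tau\in\R}D(\tau)\le r\right]=\Pf(J-K)_\nu,
\end{equation}
where the series converges absolutely and
\begin{equation}\label{eq:K}
K\big((u,v),(u',v')\big)=\begin{pmatrix}B_{R,w}(r-u,r-u')&C_{R,w}(r-u,r-v')\\-C_{R,w}(r-v,r-u')&-B_{R,w}(r-v,r-v')\end{pmatrix}.
\end{equation}
\end{thm}

\subsection{Location of the maximum}

\begin{defn}
For $T>0$, let $\Gamma_T(r_1,r_2,y_1,y_2)$ be the contour integral of a Fredholm Pfaffian written out in Section~\ref{sec:formula}. It depends on $f$ and $w$.
\end{defn}

\begin{thm}\label{thm:argmax}
Let $f$ be an initial condition supported in $[-R,R]$, $w\in\R$ and $T>0$. The function $\Gamma_T$ is smooth on $\R^4$. If $y_1+y_2\le2\min(r_1,r_2)+4wT$, then
\begin{equation}\label{eq:four}
\Prob\left[\sup_{[0,T]}D\le r_1,\ \sup_{[T,\infty)}D\le r_2,\ h(T)\le y_1,\ h(-T)\le y_2\right]=\Gamma_T(r_1,r_2,y_1,y_2).
\end{equation}
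Almost surely $D$ has a unique maximizer $\tau_{\max}$ in $[0,\infty)$, and for every $x\in\R$,
\begin{equation}\label{eq:argmax}
\Prob\big[\tau_{\max}>T,\ D(\tau_{\max})\le x\big]=\int_{-\infty}^x\int_\R\frac{\partial^2\Gamma_T}{\partial r_2\,\partial y_1}(r,r,y,2r+4wT-y)\,dy\,dr .
\end{equation}
\end{thm}

For the narrow wedge and $w=0$, this gives the law of the maximizer in Theorem~\ref{thm:BL}, which was asked for in \cite{BL}. The closest earlier result is due to Liu \cite{Liu}. It gives the joint law of the maximum and the maximizer for a sum of two \emph{independent} parabolic Airy processes, and it also involves an auxiliary contour integral.

\subsection{An identity between processes}

Moving the narrow wedge turns the supremum in Theorem~\ref{thm:BL} into a process. The description as a maximum of two independent objects holds for this whole process.

\begin{thm}\label{thm:process}
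Let $\Aipp^{(1)}$ and $\Aipp^{(2)}$ be independent copies of $\Aipp$. The processes
\begin{equation}
s\mapsto\sup_{\tau\in\R}\frac{\Sh(s,\tau)+\Sh(s,-\tau)}2\qquad\text{and}\qquad s\mapsto\max\big\{\Aipp^{(1)}(s),\Aipp^{(2)}(s)\big\}
\end{equation}
have the same finite-dimensional distributions.
\end{thm}

Theorem~\ref{thm:BL} is the marginal at $s=0$. The proof of Theorem~\ref{thm:process} follows the strategy of \cite{BL} and uses the domino tableaux behind the symmetrized model (see \cite{BR,FR}).

The other theorems rest on a different observation. In Brownian last passage percolation, the profile is the upper envelope of $n$ Brownian paths under a signed determinantal measure. Fold the time axis at $0$ and turn the left halves of the paths upside down. The event $\sup D\le r$ then becomes a non-intersection event for $2n$ paths whose starting points come in mirror pairs. The arguments of Karlin and McGregor \cite{KM} and de Bruijn \cite{dB} turn its probability into a Pfaffian.

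\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:argmax}}

Let $p_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$, and let $P_t=e^{t\partial^2}$ be convolution with $p_t$. On polynomials $P_t$ is defined for negative $t$ as well. We write $\partial^{-1}$ for integration from $-\infty$, and $x_\pm=\max(\pm x,0)$. Gaussian decay means a bound $O(e^{-cx^2})$ with $c>0$. Until the last paragraph of Section~\ref{sec:limits}, we assume that $f$ is finite at only finitely many points.

\subsection{Brownian last passage percolation}

Let $W_1,\dots,W_n$ be independent two-sided Brownian motions. Let $G(s,j;t,k)$ be the maximum of $\sum_{i=j}^k(W_i(s_i)-W_i(s_{i-1}))$ over $s=s_{j-1}\le\dots\le s_k=t$. With $\mu=n^{1/3}$, set
\begin{equation}
h_n(\tau):=\max_s\big(f(s)+G(s,1;\mu/2+\tau,n)-2\mu^2-2\mu(\tau-s)\big).
\end{equation}
By Theorem 1.3 of \cite{DOV} and Brownian scaling, $h_n\to h$ in law, uniformly on compact sets.

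Fix $L>0$, put $\ell=R+L$ and $\kappa=\ell+1$, and take $n$ so large that $\mu>2\kappa$. Define
\begin{equation}\label{eq:psin}
\begin{split}
\psi_n^+(x)&:=\frac1{2\pi i}\oint(1-\zeta/\mu)^{-n}e^{-\mu^2\zeta-\mu\zeta^2/2}\,e^{-\ell\zeta^2-x\zeta}\,d\zeta,\\
\psi_n^-(x)&:=\frac1{2\pi i}\int_{\kappa+i\R}(1+\zeta/\mu)^{n}e^{-\mu^2\zeta+\mu\zeta^2/2}\,e^{-\ell\zeta^2-x\zeta}\,d\zeta .
\end{split}
\end{equation}
The first contour is the circle with center $\mu$ through $\kappa$, oriented clockwise. Let $\mathbf W$ be Wiener measure on an interval, with Lebesgue measure as its marginal at every time.

The next proposition is a form of the determinantal formula for Brownian last passage percolation with a boundary, due to Rahman \cite{Rah}; see also \cite{NQR}. Signed measures of this kind go back to Sasamoto \cite{Sas}. We prove the version that we need.

\begin{prop}\label{prop:gas}
There are functions $\beta_1,\dots,\beta_n$, each equal to $e^{-\mu x}$ times a polynomial, and continuous functions $\alpha_1,\dots,\alpha_n$ with Gaussian decay, such that
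\begin{equation}\label{eq:biorth}
\int_\R (P_L\beta_i)(P_L\alpha_j)\,dx=\delta_{ij},\qquad
\sum_{i=1}^n\beta_i(y)\alpha_i(x)=\int\psi_n^+(y-u)\psi_n^-(x-v)\,d\nu(u,v),
\end{equation}
and such that for every Borel set $E\subset C[-L,L]$,
\begin{equation}\label{eq:gas}
\Prob[h_n\in E]=\frac1{n!}\int\one_E\big(\max_j\omega_j\big)\det[\beta_i(\omega_j(L))]\det[\alpha_i(\omega_j(-L))]\prod_{j=1}^n\mathbf W(d\omega_j).
\end{equation}
\end{prop}

We use a continuous version of a summation by parts identity of Johansson \cite{Jo10}. For smooth functions $\chi_1,\dots,\chi_n$ whose derivatives all have polynomial growth, put $V_\chi(\mathbf y)=\det[(-\partial)^{n-k}\chi_j(y_k)]_{j,k}$.

\begin{lem}\label{lem:parts}
If $\phi_1,\dots,\phi_n$ are piecewise continuous with Gaussian decay, then
\[
\int_{y_1\le\dots\le y_n}\det[\partial^{k-n}\phi_i(y_k)]\,V_\chi(\mathbf y)\,d\mathbf y=\det\left[\int_\R\phi_i\chi_j\right].
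\]
\end{lem}

\begin{proof}
For nonnegative integers $m_1,\dots,m_n$ with $m_n=0$ and $|m_k-m_{k+1}|\le1$, let $I(m)$ be the integral of $\det[\partial^{-m_k}\phi_i(y_k)]\det[(-\partial)^{m_k}\chi_j(y_k)]$ over the same region. Choose $k$ with $m_k$ maximal and positive. Integration by parts in $y_k$ lowers $m_k$ by one. In the boundary terms, the $k$th columns are $\partial^{-m_k}\phi$ and $(-\partial)^{m_k-1}\chi$. Since $m_{k\pm1}\in\{m_k,m_k-1\}$, one of the two determinants has two equal columns at $y_k=y_{k\pm1}$. There is no contribution from $y_1=-\infty$. Repeating this gives $I(n-1,\dots,1,0)=I(0,\dots,0)$, and Andr\'eief's identity evaluates the latter.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gas}]
Put $t_0=\mu/2-L$, $t_1=\mu/2+L$, $\tilde f(s)=f(s)+2\mu s$ and $Z_k(t)=\max_s(\tilde f(s)+G(s,1;t,k))$. For $t>R$, $Z=(Z_1\le\dots\le Z_n)$ is a system of Brownian motions, each reflected upward off the previous one. Started from $\mathbf x$ at time $t_0$, it is given by $Z_k(t)=\max_{j\le k}(x_j+G(t_0,j;t,k))$. Its transition density is $\det[\partial^{k-i}p_t(y_k-x_i)]_{i,k}$ by Proposition 8 of \cite{War}.

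\emph{Barriers.} Apply Lemma~\ref{lem:parts} with $\phi_i(y)=\one_{y\le c}\,\partial^{n-i}p_t(y-x_i)$. The first determinant in the lemma is then the transition density times $\one_{y_n\le c}$. Hence
\[
\E_{\mathbf x}\big[V_\chi(Z(t_0+t));\,Z_n(t_0+t)\le c\big]=V_{P_t\one_{\le c}\chi}(\mathbf x).
\]
From now on let $\chi_j=P_{-2L}\frac{(-x)^{n-j}}{(n-j)!}$. The matrix in $V_{P_t\chi}$ is unitriangular, so $V_{P_t\chi}\equiv1$ for all $t$. By iteration, for a finite set $I\subset(t_0,t_1]$ and levels $c_t$,
\begin{equation}\label{eq:barrier}
\Prob_{\mathbf x}[Z_n(t)\le c_t,\ t\in I]=V_U(\mathbf x),\qquad U_j(x):=\E\big[\chi_j(\omega(t_1));\ \omega(t)\le c_t,\ t\in I\big],
\end{equation}
where $\omega$ is a Brownian motion with $\omega(t_0)=x$.

\emph{The initial condition.} For ordered $\mathbf x$, the event that $Z_k(t_0)\le x_k$ for all $k$ says that
\[
\max_k\big(-x_k+G(s,1;t_0,k)\big)\le-\tilde f(s)\qquad\text{for all }s.
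\]
After reversing time and the order of the lines, this is an event of the form \eqref{eq:barrier} for the system started from $(-x_n,\dots,-x_1)$. Its probability is therefore $\det[\partial^{k-1}\tilde U_i(x_k)]$, where
\[
\tilde U_i(x):=\E\big[q_i(\omega(-R));\ \omega\ge\tilde f\big],\qquad q_i:=P_{-t_0-R}\frac{x^{i-1}}{(i-1)!},
\]
and $\omega$ now runs backward from $\omega(t_0)=x$. By the definition of the hitting measure,
\begin{equation}\label{eq:hit}
\frac{x^{i-1}}{(i-1)!}-\tilde U_i(x)=\int q_i(u)\,p_{t_0-R}(x-v)\,d\nu_{\tilde f}(u,v).
\end{equation}
The function $\tilde U_i$ has Gaussian decay at $-\infty$, the function \eqref{eq:hit} has Gaussian decay at $+\infty$, and the same holds for their derivatives. So $\phi_i:=\partial^n\tilde U_i$ has Gaussian decay at both ends.

Since $t_0>R$, the vector $Z(t_0)$ has a density. Differentiating its distribution function, we find that the density is $\det[\partial^{k-n}\phi_i(x_k)]$. Lemma~\ref{lem:parts}, \eqref{eq:barrier} and Andr\'eief's identity now give
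\begin{equation}\label{eq:gas0}
\Prob[Z_n\in E]=\frac1{n!}\int\one_E\big(\max_j\omega_j\big)\det[\chi_i(\omega_j(t_1))]\det[\phi_i(\omega_j(t_0))]\prod_j\mathbf W(d\omega_j)
\end{equation}
for $E=\{\omega(t)\le c_t,\ t\in I\}$, since both sides equal $\det[\int\phi_iU_j]$. These sets form a generating $\pi$-system that contains the whole space, and both sides are finite signed measures in $E$. Thus \eqref{eq:gas0} holds for all Borel $E\subset C[t_0,t_1]$.

Integrating by parts $n$ times gives
\[
\int_\R\phi_i\,P_{2L}\chi_j=\lim_{x\to\infty}\sum_{m=0}^{n-1}\partial^{n-1-m}\frac{x^{i-1}}{(i-1)!}\cdot(-\partial)^m\frac{(-x)^{n-j}}{(n-j)!}=\delta_{ij},
\]
because the sum has derivative zero and equals $\delta_{ij}$ at $x=0$. By \eqref{eq:hit} and the binomial theorem,
\begin{equation}\label{eq:Q0}
\sum_i\chi_i(y)\phi_i(x)=\int\Pi^+_{t_1+R}(y-u)\,\Pi^-_{t_0-R}(x-v)\,d\nu_{\tilde f}(u,v),
\end{equation}
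where, with a counterclockwise contour around $0$,
\[
\Pi_t^+(x)=P_{-t}\frac{(-x)^{n-1}}{(n-1)!}=\oint\frac{e^{-t\zeta^2-x\zeta}}{\zeta^{n}}\frac{d\zeta}{2\pi i},\qquad
\Pi_t^-(x)=-\partial^np_t(x)=(-1)^{n+1}\int_{i\R}\zeta^ne^{t\zeta^2-x\zeta}\frac{d\zeta}{2\pi i}.
\]

\emph{Removing the drift.} We have $h_n(\tau)=Z_n(t)-\mu^2-2\mu t$ at $t=\mu/2+\tau$, and
\begin{equation}\label{eq:CM}
p_t(x+2\mu t)=e^{-\mu x-\mu^2t}p_t(x).
\end{equation}
Hence \eqref{eq:gas} and the first identity in \eqref{eq:biorth} hold with
\[
\beta_i(x)=e^{-\mu(x+\mu^2)-\mu^2t_1}\chi_i(x+\mu^2+2\mu t_1),\qquad
\alpha_i(x)=e^{\mu(x+\mu^2)+\mu^2t_0}\phi_i(x+\mu^2+2\mu t_0).
\]
By \eqref{eq:CM} again, $\nu_{\tilde f}$ is the image of $e^{-\mu(v-u)-2R\mu^2}d\nu$ under $(u,v)\mapsto(u-2\mu R,v+2\mu R)$. So \eqref{eq:Q0} becomes the second identity in \eqref{eq:biorth}, with $\psi_n^\pm(x)$ replaced by
\[
e^{\mp(\mu(x+\mu^2)+\mu^2t)}\,\Pi^\pm_t(x+\mu^2+2\mu t),\qquad t=\mu/2\pm\ell .
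\]
The substitution $\zeta\to\zeta\mp\mu$ shows that this function is $(-1)^{n+1}\mu^{\mp n}\psi_n^\pm(x)$. The two constants cancel.
\end{proof}

All estimates below use the two weights
\[
m(x):=e^{-\kappa x+2x_-^{3/2}},\qquad g(u):=e^{u+3u_+^{3/2}}.
\]
Since $\max|W|$ has Gaussian tails, \eqref{eq:nu} gives
\begin{equation}\label{eq:gg}
\int g(u)g(v)\,d\nu<\infty .
\end{equation}

\begin{lem}\label{lem:asym}
As $n\to\infty$, $\psi_n^\pm\to\psi_\ell$ pointwise. For large $n$ we have $|\psi_n^\pm(x-u)|\le Cm(x)g(u)$, with $C$ independent of $n,x,u$.
\end{lem}

\begin{proof}
Both integrands in \eqref{eq:psin} converge locally uniformly to the integrand in \eqref{eq:psi}. We divide the modulus of each by its value at $\zeta=\kappa$, which is $O(e^{-\kappa x})$. For $\psi_n^-$ at $\zeta=\kappa+is$, and for large $n$, the ratio is at most
\[
\exp\Big(s^2\Big[\frac{n}{2(\mu+\kappa)^2}-\frac\mu2+\ell\Big]\Big)\le e^{-s^2/2}.
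\]
For $\psi_n^+$, consider a point of the circle with real part $\kappa+d$, at arc distance $s$ from $\kappa$. Then $d\le2\mu$ and $\mu d\ge2s^2/\pi^2$. The ratio equals
\[
\exp\big(-2\mu d-4\kappa\ell d-(\mu+2\ell)d^2-xd\big)\le\exp\big(-2\mu d-d^3/2+x_-d\big)\le\exp\big(-4s^2/\pi^2+x_-^{3/2}\big).
\]
Dominated convergence gives the limit, and $|\psi_n^\pm(x)|\le Ce^{-\kappa x+x_-^{3/2}}$. Finally, $(x-u)_-^{3/2}\le2x_-^{3/2}+2u_+^{3/2}$.
\end{proof}

\subsection{Reflection}

Let $\theta_1,\eta_1,\dots,\theta_n,\eta_n$ be anticommuting variables. An \emph{odd-valued} function is a linear combination of them whose coefficients are functions on $\R$. Define the reflection
\begin{equation}\label{eq:rho}
(\rho_r\phi)(x):=e^{2w(x-r)}\phi(2r-x),
\end{equation}
and write $[z^j]$ for the coefficient of $z^j$.

\begin{lem}\label{lem:refl}
Let $t>0$ and $y_1+y_2\le2r+4wt$. Let $\beta$ and $\alpha$ be odd-valued functions of growth $O(e^{C|x|^{3/2}})$ that vanish above $y_1$ and $y_2$ respectively. Let $X_i,Y_i$, $1\le i\le n$, be independent Brownian motions started from distinct points $x_i$ and distinct points $x_i'$, with $x_i+x_j'<2r$ for all $i,j$. Then
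\begin{multline}\label{eq:refl}
\E\Big[\prod_{i=1}^n\beta(X_i(t))\alpha(Y_i(t));\ X_i(\tau)+Y_j(\tau)\le2r+4w\tau\text{ for all }i,j\text{ and }\tau\le t\Big]\\
=[z^0]\prod_{i=1}^n\big(P_t\beta+z^{-1}\rho_rP_t\alpha\big)(x_i)\,\big(P_t\alpha+z\rho_rP_t\beta\big)(x_i').
\end{multline}
\end{lem}

\begin{proof}
First let $w=0$. Put $Z_{2i-1}=X_i$, $Z_{2i}=2r-Y_i$ and $\phi=\beta+z^{-1}\rho_r\alpha$. The right side of \eqref{eq:refl} is $[z^{-n}]\,\E\prod_{k=1}^{2n}\phi(Z_k(t))$. Exchanging the futures of the first two paths that meet changes the sign of the product. So the expectation may be restricted to the event $\mathcal N$ that no two of the $2n$ paths meet by time $t$.

On $\mathcal N$, the paths of odd index lie below those of even index. The function $\beta$ vanishes above $y_1$, and $\rho_r\alpha$ vanishes below $2r-y_2\ge y_1$. A term with $z^{-n}$ has $n$ factors of each kind, so the factors $\beta$ must belong to the $n$ lowest paths. The right side is therefore $\E[\prod_i\beta(X_i(t))\alpha(Y_i(t));\mathcal N]$.

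Up to a null set, the event on the left of \eqref{eq:refl} says that no path of odd index meets one of even index. On this event the first meeting, if there is one, is between paths whose indices have equal parity. Exchanging their futures preserves the event and changes the sign of the product. So the left side may also be restricted to $\mathcal N$, and the two sides agree.

For general $w$, put $\tilde\beta(y)=e^{-w(y-r)-w^2t}\beta(y+2wt)$, and define $\tilde\alpha$ likewise. By \eqref{eq:CM} with $w$ in place of $\mu$, the left side is $\prod_ie^{w(x_i-r)+w(x_i'-r)}$ times the left side for $\tilde\beta,\tilde\alpha$ without drift. Since $P_t\tilde\beta(x)=e^{-w(x-r)}P_t\beta(x)$, and similarly for $\alpha$, we obtain \eqref{eq:refl}.
\end{proof}

We treat Theorem~\ref{thm:main} (Case I) and \eqref{eq:four} (Case II) together. In Case I put $r_1=r_2=r$ and $T=0$. Let $L>T$ and $y_*=r_2+2wL$. Define $E_L\subset C[-L,L]$ by the following conditions on $h$:
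\begin{align*}
\text{Case I:}&\quad D\le r\text{ on }[0,L],\quad h(\pm L)\le y_*;\\
\text{Case II:}&\quad D\le r_1\text{ on }[0,T],\quad D\le r_2\text{ on }[T,L],\quad h(T)\le y_1,\quad h(-T)\le y_2,\quad h(\pm L)\le y_* .
\end{align*}
To a pair of vector-valued functions $(\beta,\alpha)$ we attach
\[
b=P_L\beta,\qquad a=P_L\alpha,\qquad b^*=P_{L-T}\one_{\le y_*}\beta,\qquad a^*=P_{L-T}\one_{\le y_*}\alpha .
\]
In Case I we put $\hat b=b^*$ and $\hat a=a^*$. In Case II we put, with $r_*=r_2+2wT$,
\begin{equation}\label{eq:hat}
\hat b=P_T\one_{\le y_1}(b^*+\rho_{r_*}a^*),\qquad\hat a=P_T\one_{\le y_2}(a^*+\rho_{r_*}b^*).
\end{equation}
Given a family of pairs of scalar functions $(\beta_\xi,\alpha_\xi)$, we apply this construction to the column vectors $(\beta_\xi,0)^\top$ and $(0,\alpha_\xi)^\top$. For $|z|=1$ we then set
\begin{equation}\label{eq:S}
\begin{split}
S_z(\xi,\xi')&:=\int_\R\Big[b_\xi a_{\xi'}^\top-\one_{x<r_1}\big(\hat b_\xi+z^{-1}\rho_{r_1}\hat a_\xi\big)\big(\hat a_{\xi'}+z\rho_{r_1}\hat b_{\xi'}\big)^\top\Big]dx,\\
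K_z(\xi,\xi')&:=S_z(\xi,\xi')-S_z(\xi',\xi)^\top .
\end{split}
\end{equation}
Each entry of $K_z(\xi,\xi')$ is bilinear in two functions. These are $\beta_\xi$ or $\alpha_\xi$, according to the row, and $\beta_{\xi'}$ or $\alpha_{\xi'}$, according to the column.

\begin{lem}\label{lem:form}
On functions that are $O(m)$, each of these four bilinear forms has a kernel $k_z(x,x')$ with $\sup_{|z|=1}\iint|k_z(x,x')|\,m(x)m(x')\,dx\,dx'<\infty$.
\end{lem}

\begin{proof}
With $\delta=\hat b-b+z^{-1}\rho_{r_1}\hat a$ and $\epsilon=\hat a-a+z\rho_{r_1}\hat b$, we have
\begin{equation}\label{eq:S2}
S_z(\xi,\xi')=\int_{r_1}^\infty b_\xi a_{\xi'}^\top\,dx-\int_{-\infty}^{r_1}\big(\delta_\xi a_{\xi'}^\top+b_\xi\epsilon_{\xi'}^\top+\delta_\xi\epsilon_{\xi'}^\top\big)dx .
\end{equation}
In Case I, $\hat b-b=-P_L\one_{>y_*}\beta$. In Case II,
\begin{equation}\label{eq:diff}
\hat b-b=P_T\big[-\one_{>y_1}P_{L-T}\beta-\one_{\le y_1}P_{L-T}\one_{>y_*}\beta+\one_{\le y_1}\rho_{r_*}a^*\big].
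\end{equation}
Similar formulas hold for $\hat a-a$. Thus $\delta$ and $\epsilon$ are finite sums of positive operators applied to $\beta$ or $\alpha$, with coefficients of modulus one.

Apply these operators to $m$ instead. For $t>0$, the function $P_t\one_{\le y}\phi$ has Gaussian decay at $+\infty$, and $P_t\one_{>y}\phi$ has Gaussian decay at $-\infty$, whenever $\phi=O(e^{C|x|^{3/2}})$. A reflection exchanges the two ends, and $P_T$ preserves Gaussian decay. Hence every term of $\delta$ and $\epsilon$ has Gaussian decay at $-\infty$. Also $P_Lm$ is $O(e^{C|x|^{3/2}})$ at $-\infty$ and $O(e^{-\kappa x})$ at $+\infty$. So every term of \eqref{eq:S2} converges absolutely.
\end{proof}

\begin{prop}\label{prop:finite}
Let $K_z^{n,L}$ be the kernel \eqref{eq:S} for the family $(\psi_n^+(\cdot-u),\psi_n^-(\cdot-v))$ indexed by $\xi=(u,v)$. For large $n$,
\begin{equation}\label{eq:finite}
\Prob[h_n\in E_L]=\oint_{|z|=1}\Pf(J-K_z^{n,L})_\nu\,\frac{dz}{2\pi iz}.
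\end{equation}
\end{prop}

\begin{proof}
Let $\beta=\sum_i\theta_i\beta_i$ and $\alpha=\sum_i\eta_i\alpha_i$, with the functions of Proposition~\ref{prop:gas}. The product of the two determinants in \eqref{eq:gas} is the coefficient of $\Theta:=\theta_1\eta_1\cdots\theta_n\eta_n$ in $\prod_j\beta(\omega_j(L))\alpha(\omega_j(-L))$. Under $\mathbf W$, the halves $X_j(\tau)=\omega_j(\tau)$ and $Y_j(\tau)=\omega_j(-\tau)$ are independent Brownian motions from a common point $x_j$, which is integrated against Lebesgue measure. Up to a null set, $E_L$ forces $x_j<r_1$.

In Case I, apply Lemma~\ref{lem:refl} on $[0,L]$ to $\one_{\le y_*}\beta$ and $\one_{\le y_*}\alpha$.

In Case II, first apply it to the same functions on $[T,L]$, with $r_*$ in place of $r$. This is allowed because $X_i(T)+Y_j(T)<y_1+y_2\le2r_*$ almost everywhere on the event. In the resulting product, the coefficient of $z^j$ has degree $n+j$ in the $\theta$'s and $n-j$ in the $\eta$'s. It vanishes for $j\ne0$, so we may put $z=1$. Then apply the lemma on $[0,T]$, with $r=r_1$, to the functions $\one_{\le y_1}(b^*+\rho_{r_*}a^*)$ and $\one_{\le y_2}(a^*+\rho_{r_*}b^*)$.

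In both cases, integration over $x_1,\dots,x_n$ shows that $\Prob[h_n\in E_L]$ is the coefficient of $z^0\Theta$ in $N^n/n!$, where
\[
N=\int_{-\infty}^{r_1}\big(\hat b+z^{-1}\rho_{r_1}\hat a\big)\big(\hat a+z\rho_{r_1}\hat b\big)\,dx .
\]
By \eqref{eq:biorth}, $\int ba=\sum_i\theta_i\eta_i$. Hence
\[
N=\sum_i\theta_i\eta_i-\sum_{i,j}(\theta_i,\eta_i)\,S_z(i,j)\,(\theta_j,\eta_j)^\top,
\]
where $S_z(i,j)$ is \eqref{eq:S} for the family $(\beta_i,\alpha_i)$, whose members are $O(m)$. Let $J$ be block diagonal with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The coefficient of $\Theta$ in $N^n/n!$ is
\[
\Pf\big(J-[K_z(i,j)]_{i,j=1}^n\big)=\sum_{k\ge0}\frac{(-1)^k}{k!}\sum_{i_1,\dots,i_k}\Pf[K_z(i_p,i_q)]_{p,q=1}^k .
\]
Each term of the last Pfaffian contains each $\beta_{i_p}$ and each $\alpha_{i_p}$ exactly once. By Lemma~\ref{lem:form}, the Pfaffian is therefore the integral of $\prod_p\beta_{i_p}(x_p)\alpha_{i_p}(x_p')$ against a kernel that does not depend on the indices. We sum over the indices with the second identity in \eqref{eq:biorth} and move the $\nu$-integrals outside. Lemmas~\ref{lem:asym} and~\ref{lem:form} and \eqref{eq:gg} justify the exchange. The result is \eqref{eq:finite}.
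\end{proof}

\subsection{Limits}\label{sec:limits}

Call a family of kernels \emph{dominated} if, for a single constant $C$, the entries are bounded in modulus by those of $C\,(g(u),g(v))^\top(g(u'),g(v'))$. By Hadamard's inequality, the $k$th integrand in \eqref{eq:Pf} is then at most $C^k(2k)^{k/2}\prod_ig(u_i)g(v_i)$. By \eqref{eq:gg} the series converges absolutely, and pointwise convergence of dominated kernels implies convergence of their Fredholm Pfaffians.

\emph{The limit $n\to\infty$.} By Lemmas~\ref{lem:asym} and~\ref{lem:form}, the kernels $K_z^{n,L}$ are dominated. They converge to the kernel $K_z^L$ of the family $(\psi_\ell(\cdot-u),\psi_\ell(\cdot-v))$. Now add one constant $c$ to all of $r_1,r_2,y_1,y_2$. The event $E_L$ takes the form $\{\Xi_L\le c\}$ with $\Xi_L$ continuous on $C[-L,L]$. So for all $c$ outside a countable set and all integers $L>T$,
\begin{equation}\label{eq:L}
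\Prob[h\in E_L]=\oint_{|z|=1}\Pf(J-K_z^{L})_\nu\,\frac{dz}{2\pi iz}.
\end{equation}

\emph{The limit $L\to\infty$.} Each $\Sh(s,\tau)+(s-\tau)^2$ has law $F_2$, so $\Prob[h(\pm L)>y_*]\to0$. Hence the left side of \eqref{eq:L} tends to the probability in Theorem~\ref{thm:main} or in \eqref{eq:four}.

For the right side, \eqref{eq:psi} gives
\[
|\psi_t(x)|\le e^{\gamma^3/3-t\gamma^2-\gamma x}\qquad\text{for }t\ge0,\ \gamma\ge t+1 .
\]
In particular, for every $\gamma\ge R+T+1$,
\begin{equation}\label{eq:b1}
|\psi_R(x-u)|+|\psi_{R+T}(x-u)|\le C_\gamma\, g(u)e^{-\gamma x}.
\end{equation}
Next take $t=\ell\ge1$ and $\gamma=2\ell$. Since $e^{2\ell u-\ell^3}\le g(u)$, we get $|\psi_\ell(x-u)|\le e^{-\ell^3/3}g(u)e^{-2\ell x}$. For a fixed real $\gamma$ and $x>y_*$, this is at most $e^{-\ell^3/3+O(\ell^2)}g(u)e^{\gamma x}$. Moreover $P_te^{\gamma x}=e^{\gamma^2t}e^{\gamma x}$. Using both signs of $\gamma$, we find that for every $\gamma>0$,
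\begin{equation}\label{eq:b2}
\big|P_{L-T}\one_{>y_*}\psi_\ell(\cdot-u)\big|(x)\le o(1)\,g(u)e^{-\gamma|x|}\qquad(L\to\infty),
\end{equation}
uniformly in $x$ and $u$.

We have $P_L\psi_\ell=\psi_R$ and $P_{L-T}\psi_\ell=\psi_{R+T}$. So $b$ and $a$ do not depend on $L$, and the nonzero components of $b^*$ and $a^*$ tend to $\psi_{R+T}(\cdot-u)$ and $\psi_{R+T}(\cdot-v)$. By \eqref{eq:diff}, \eqref{eq:b1} and \eqref{eq:b2}, the components of $\hat b-b$ and $\hat a-a$ are $O(g(u)e^{-\gamma|x|})$ and $O(g(v)e^{-\gamma|x|})$ for every $\gamma$, uniformly for large $L$. By \eqref{eq:b1}, the same bounds then hold for $\delta$ and $\epsilon$ on $x<r_1$. Formula \eqref{eq:S2} shows that the kernels $K_z^L$ are dominated and converge pointwise.

In Case II the limit is the kernel of Section~\ref{sec:formula}. In Case I the limit has $\hat b=b$ and $\hat a=a$. Substituting $x=r\pm\lambda$ in \eqref{eq:S2} gives \eqref{eq:K}, with its two diagonal entries multiplied by $z$ and $z^{-1}$. These factors cancel in every Pfaffian, so the contour integral disappears.

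This proves both formulas for $c$ outside a countable set. The probabilities are right-continuous in $c$. The formulas are continuous in $c$, because our bounds are locally uniform in the parameters. So the formulas hold for every $c$.

\emph{General $f$.} Choose a countable dense subset of the graph of $f$, and let $f_k$ be $f$ restricted to the first $k$ of these points and $-\infty$ elsewhere. For every continuous $\phi$ we have $\max(f_k+\phi)\uparrow\max(f+\phi)$. Hence the corresponding profiles increase pointwise to $h$, and the events for $f_k$ decrease to the event for $f$. Also $\nu_{f_k}\uparrow\nu_f$ by \eqref{eq:nu}. The kernels do not depend on $f$, and \eqref{eq:gg} holds for $\nu_f$. Dominated convergence completes the proof of Theorem~\ref{thm:main} and of \eqref{eq:four}.

\subsection{The maximizer}

In the limiting kernel, written as in \eqref{eq:S2} and \eqref{eq:diff}, translate each integration variable so that its finite endpoint is $0$. The parameters $r_1,r_2,y_1,y_2$ then occur only in exponentials and in the arguments of $\psi_R$, $\psi_{R+T}$ and $p_T$. These functions are entire, and their bounds persist in horizontal strips. So the kernel is entire in the parameters and locally dominated, and $\Gamma_T$ is smooth.

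By Corollary 10.7 of \cite{DOV}, $|\Sh(s,\tau)+(s-\tau)^2|\le C\log^2(2+|s|+|\tau|)$ with a random finite $C$. Hence $D(\tau)\to-\infty$ as $\tau\to\infty$. By Theorem 1.2 of \cite{SV}, on each compact interval the law of the increments of $h$ is absolutely continuous with respect to that of Brownian motion. Hence on each $[0,L]$ the law of $D-D(0)$ is absolutely continuous with respect to that of a multiple of Brownian motion. It follows that, almost surely, $\tau_{\max}$ is unique and $D(T)$ is strictly smaller than both $\sup_{[0,T]}D$ and $\sup_{[T,\infty)}D$.

Let $(V_1,\dots,V_4)$ be the four random variables in \eqref{eq:four}. We have just seen that this vector lies almost surely in the open set
\[
\Omega=\{y_1+y_2<2\min(r_1,r_2)+4wT\}.
\]
Its distribution function is smooth on $\Omega$, so it has a density $\pi$, which vanishes off $\Omega$. For almost every $(r_2,y_1)$, and all rational $(r_1,y_2)$ with $(r_1,r_2,y_1,y_2)\in\Omega$,
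\[
\partial_{r_2}\partial_{y_1}\Gamma_T(r_1,r_2,y_1,y_2)=\int_{-\infty}^{r_1}\int_{-\infty}^{y_2}\pi(r,r_2,y_1,y)\,dy\,dr .
\]
Let $r_1\uparrow r_2$ and $y_2\uparrow2r_2+4wT-y_1$ inside $\Omega$. The right side increases to the density of $(V_2,V_3)$ on the event $\{V_1<V_2\}=\{\tau_{\max}>T\}$. On this event $V_2=D(\tau_{\max})$. Integration gives \eqref{eq:argmax}, and Theorem~\ref{thm:argmax} is proved.

\begin{rmk}
If $f$ is upper semicontinuous but not compactly supported, its profile is the increasing limit of the profiles of its restrictions to $[-R,R]$. So $\Prob[\sup D\le r]$ is the limit as $R\to\infty$ of the Pfaffians in Theorem~\ref{thm:main}.
\end{rmk}

\section{Proof of Theorem~\ref{thm:airy}}

For the narrow wedge, $R=0$ and $\nu$ is the measure $du$ on the half-line $u=v\le0$. Use $r-u\in(r,\infty)$ as the variable, and write $B=B_{0,w}$ and $C=C_{0,w}$. By the standard relation between Fredholm Pfaffians and determinants \cite{Rai},
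\[
\Pf(J-tK)^2=\det(I-tJ^{-1}K)=\det\left(I-t\begin{pmatrix}C&B\\B&C\end{pmatrix}\right)=\det(I-t(C+B))\det(I-t(C-B)).
\]
The last two factors are equal, since $C-B$ is the transpose of $C+B$. The functions $\Pf(J-tK)$ and $\det(I-t(C+B))$ are entire in $t$ and equal $1$ at $t=0$, so they coincide. Now \eqref{eq:airy} follows from Theorem~\ref{thm:main}.

Let $w=0$, let $\varphi(x)=\Ai(r+x)$, and let $H$ be the operator on $L^2(0,\infty)$ with kernel $\varphi(x+y)$. Then $F_2(r)=\det(I-H^2)$ \cite{TW}, and $(C+B)(r+x,r+y)$ equals
\begin{equation}\label{eq:M}
M(x,y):=2H^2(x,y)+\int_x^y\varphi(s)\varphi(x+y-s)\,ds .
\end{equation}
The following lemma completes the proof.

\begin{lem}
Let $\varphi$ be real and continuous on $[0,\infty)$, with $e^x\varphi(x)\to0$ as $x\to\infty$. Then $\det(I-M)=\det(I-H^2)^2$ on $L^2(0,\infty)$.
\end{lem}

\begin{proof}
Both kernels are bounded by $\|\varphi\|^2(1+x+y)e^{-x-y}$, where $\|\varphi\|=\sup e^x|\varphi(x)|$. So both Fredholm series are continuous in this norm. By Weierstrass's theorem we may assume that $\varphi(x)=\sum_{k=1}^dc_ke^{-kx}$. The range of $M$ then lies in the span of the $2d$ functions $e^{-kx}$ and $xe^{-kx}$, and both sides are polynomials in the $c_k$.

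It is therefore enough to treat an open set of coefficients. We take $c_1\gg\dots\gg c_d>0$, so that $H$ has rank $d$ and $d$ distinct positive eigenvalues. Since $M$ has rank at most $2d$, it suffices to show that, for each of these eigenvalues $\lambda$, the number $\lambda^2$ is an eigenvalue of $M$ of algebraic multiplicity at least two.

Let $H\chi=\lambda\chi$ with $\chi$ real and nonzero, and let $Q(x)=\int_0^x\chi(s)\chi(x-s)\,ds$. Then $Q\not\equiv0$. Writing $y=p+q$ and integrating over $p,q>0$, we have
\begin{align*}
\lambda^2Q(x)&=\iint\chi(p)\chi(q)\int_p^{x+p}\varphi(s)\varphi(x+y-s)\,ds\,dp\,dq,\\
(M^\top Q)(x)&=\iint\chi(p)\chi(q)\Big[2H^2(x,y)+\int_y^x\varphi(s)\varphi(x+y-s)\,ds\Big]dp\,dq .
\end{align*}
Now $\int_p^{x+p}-\int_y^x=\int_x^{x+p}+\int_p^y$. Substitute $s=x+t$ in the first integral on the right and $s=y-t$ in the second. By the symmetry in $p$ and $q$,
\begin{align*}
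\lambda^2Q(x)-(M^\top Q)(x)&=2\int_0^\infty\varphi(x+t)\iint\chi(p)\chi(q)\big[\one_{p>t}\,\varphi(p+q-t)-\varphi(p+q+t)\big]dp\,dq\,dt\\
&=2\lambda\int_0^\infty\varphi(x+t)\Big[\int_t^\infty\chi(p)\chi(p-t)\,dp-\int_0^\infty\chi(p)\chi(p+t)\,dp\Big]dt=0 .
\end{align*}

Next, $(\partial_x+\partial_y)H^2(x,y)=-\varphi(x)\varphi(y)$, while $\partial_y-\partial_x$ applied to the integral in \eqref{eq:M} gives $2\varphi(x)\varphi(y)$. Hence $\partial_x[M(y,x)]=-\partial_y[M(x,y)]$. Since $Q(0)=0$, integration by parts gives $MQ'=(M^\top Q)'=\lambda^2Q'$.

So $Q'$ is a right eigenvector and $Q$ is a left eigenvector for $\lambda^2$, and $\int_0^\infty QQ'=0$. The left and right eigenvectors of an algebraically simple eigenvalue are never orthogonal. Therefore $\lambda^2$ is not simple.
\end{proof}

\begin{rmk}
At $w=0$, \eqref{eq:airy} is expressed through the Painlev\'e II equation. We do not know a Painlev\'e formula for $w\ne0$, or for \eqref{eq:argmax}.
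\end{rmk}

\section{Proof of Theorem~\ref{thm:process}}

Take a Poisson process of unit intensity in the lower half-plane, and add its image under $p\mapsto-p$. Let $d(p,q)$ be the largest number of points on an increasing chain from $p$ to $q$. Set $\Lambda_N(a)=d((-a,-N),(a,N))$. We describe the process $a\mapsto\Lambda_N(a)$ using two classical facts.

\begin{itemize}
\item[(a)] Domino insertion is a bijection from the $2^kk!$ signed permutations $\pi$ of length $k$ to pairs of standard domino tableaux of equal shape with $k$ dominoes. The recording tableau is the chain $\emptyset\subset\lambda^1\subset\dots\subset\lambda^k$, where $\lambda^j$ is the Robinson--Schensted shape of the word $(-\pi_j,\dots,-\pi_1,\pi_1,\dots,\pi_j)$ \cite{BV,Gar,vL}.
\item[(b)] The $2$-quotient is a bijection from partitions $\lambda$ that can be tiled by dominoes to pairs of partitions $(\sigma,\sigma')$. It is defined by $\{\lambda_i-i\}=\{2(\sigma_i-i)+1\}\cup\{2(\sigma_i'-i)\}$, where $i\ge1$. Adding a domino to $\lambda$ corresponds to adding a box to $\sigma$ or to $\sigma'$ \cite[I.1, Example 8]{Mac}. In particular, $\lambda_1=\max(2\sigma_1,2\sigma_1'-1)$.
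\end{itemize}

The points in $(0,2N]\times[-N,N]$ form a Poisson process of unit intensity. Condition on their number $k$ and on their abscissae $a_1<\dots<a_k$. The signs of the ordinates and the ranks of their absolute values form a uniform signed permutation. By Schensted's theorem, $\Lambda_N(a)=\lambda_1^j$ when exactly $j$ of the abscissae are at most $a$.

By (a), the probability of a given chain is the number of chains with the same endpoint, divided by $2^kk!$. Let $\dim\sigma$ be the number of standard Young tableaux of shape $\sigma$. By (b), if the endpoint has quotient $(\sigma,\sigma')$, this probability is
\[
\frac1{2^kk!}\binom k{|\sigma|}\dim\sigma\,\dim\sigma'=2^{-k}\,\frac{\dim\sigma}{|\sigma|!}\,\frac{\dim\sigma'}{|\sigma'|!}.
\]
The same law for the chain of pairs arises if the Robinson--Schensted algorithm is applied separately to the points above and below the horizontal axis. Hence $\Lambda_N$ can be coupled with two independent copies $d_1,d_2$ of the process $a\mapsto d((0,0),(a,N))$ so that
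\begin{equation}\label{eq:couple}
\big|\Lambda_N(a)-2\max\{d_1(a),d_2(a)\}\big|\le1\qquad\text{for all }a\in(0,2N].
\end{equation}

Put $a(s)=N-2sN^{2/3}$ and
\begin{align*}
\Sh_N(s,\tau)&:=N^{-1/3}\Big(d\big((-a(s),-N),(2\tau N^{2/3},0)\big)-2N-2(\tau-s)N^{2/3}\Big),\\
Y_N(s)&:=N^{-1/3}\Big(\tfrac12\Lambda_N(a(s))-2N+2sN^{2/3}\Big).
\end{align*}
The function $\Sh_N$ involves only the lower half-plane. By Theorem 1.7 of \cite{DV}, $\Sh_N\to\Sh$ in law, uniformly on compact sets. The process $\Sh(\cdot,0)$ has the law of $\Aipp$. Thus \eqref{eq:couple} shows that the finite-dimensional distributions of $Y_N$ converge to those of $\max\{\Aipp^{(1)},\Aipp^{(2)}\}$.

On the other hand, consider the chains through $(2\tau N^{2/3},0)$ and rotate their upper parts by a half turn. This gives
\[
Y_N(s)\ge\tfrac12\big(\Sh_N(s,\tau)+\Sh_N(s,-\tau)\big)
\]
for fixed $s,\tau$ and large $N$. Fix $s_1,\dots,s_m$, and let $(Y(s_1),\dots,Y(s_m),\Sh)$ be a subsequential limit in law of $(Y_N(s_1),\dots,Y_N(s_m),\Sh_N)$. Almost surely,
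\begin{equation}\label{eq:ineq}
Y(s_i)\ge\sup_{\tau\in\R}\frac{\Sh(s_i,\tau)+\Sh(s_i,-\tau)}2,\qquad i=1,\dots,m.
\end{equation}
For fixed $s$, the process $\Sh(s,\tau)$ has the law of $\Aip(\tau)-(\tau-s)^2$. By Theorem~\ref{thm:BL}, the right side of \eqref{eq:ineq} has distribution function $F_2(\cdot+s_i^2)^2$, and so does the left side. Two ordered random variables with the same law are equal almost surely. So \eqref{eq:ineq} is an equality for every $i$, which proves Theorem~\ref{thm:process}.

\section{Formula of the distribution function $\Gamma_T$}\label{sec:formula}

Fix $f$, $R$, $w$ and $T>0$, and put $r_*=r_2+2wT$. Recall that $p_T(x)=(4\pi T)^{-1/2}e^{-x^2/4T}$ and $(\rho_r\phi)(x)=e^{2w(x-r)}\phi(2r-x)$. For $\xi=(u,v)$, define
\[
b_\xi(x)=\begin{pmatrix}\psi_R(x-u)\\0\end{pmatrix},\qquad
\hat b_\xi(x)=\int_{-\infty}^{y_1}p_T(x-y)\begin{pmatrix}\psi_{R+T}(y-u)\\e^{2w(y-r_*)}\psi_{R+T}(2r_*-y-v)\end{pmatrix}dy,
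\]
\[
a_\xi(x)=\begin{pmatrix}0\\\psi_R(x-v)\end{pmatrix},\qquad
\hat a_\xi(x)=\int_{-\infty}^{y_2}p_T(x-y)\begin{pmatrix}e^{2w(y-r_*)}\psi_{R+T}(2r_*-y-u)\\\psi_{R+T}(y-v)\end{pmatrix}dy .
\]
As in \eqref{eq:S}, let $K_z(\xi,\xi')=S_z(\xi,\xi')-S_z(\xi',\xi)^\top$, where
\[
S_z(\xi,\xi')=\int_\R\Big[b_\xi a_{\xi'}^\top-\one_{x<r_1}\big(\hat b_\xi+z^{-1}\rho_{r_1}\hat a_\xi\big)\big(\hat a_{\xi'}+z\rho_{r_1}\hat b_{\xi'}\big)^\top\Big]dx .
\]
The integral converges absolutely, as shown in Section~\ref{sec:limits}. The function in Theorem~\ref{thm:argmax} is
\begin{equation}
\Gamma_T(r_1,r_2,y_1,y_2)=\oint_{|z|=1}\Pf(J-K_z)_\nu\,\frac{dz}{2\pi iz}.
\end{equation}
In the setting of Theorem~\ref{thm:BL} one takes $R=w=0$. Then $\psi_R=\Ai$, and $\nu$ is the measure $du$ on the half-line $u=v\le0$.

\end{document}
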